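\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lev}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}

\title{Game-Stationary Points for Nonconvex--Nonconcave Minimax Problems:
A Short Proof via a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth minimax problems with neither convexity nor concavity need further
structure before a stationary point can be found efficiently. Dong, Yao and
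Zhang showed that $\widetilde O(\epsilon^{-2})$ gradient evaluations suffice
under a local inverse-Lipschitz condition and a compactness condition on a
penalty sublevel set. Their method solves a proximal subproblem approximately
at every step. We give a short, self-contained proof of their complexity
theorem in which no proximal subproblem is solved. We update the proximal
point itself and recover its center by an explicit formula. The centers then
follow gradient descent on the penalty with a relative error smaller than one.
Each iteration costs two gradient evaluations, so the bound improves to
$O(\epsilon^{-2})$ under the same assumptions and with the same penalty
parameter. The proof uses neither Danskin's theorem nor any regularity of the
proximal map. The guarantees for the original exact and inexact methods follow
from the same argument in a few lines.
\end{abstract}

\section{Introduction}

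Adversarial training, robust optimization and zero-sum games all lead to
problems of the form
\begin{equation}
  \min_{x\in\R^d}\max_{y\in\R^m}F(x,y).
\end{equation}
When $F$ is smooth but nonconvex in $x$ and nonconcave in $y$, a common goal
is an \emph{$\epsilon$-game-stationary point}: a point $z=(x,y)$ with
\begin{equation}
  r(z):=\norm{\nabla_xF(z)}+\norm{\nabla_yF(z)}\le\epsilon .
\end{equation}
Since $F$ may be unbounded in both directions, its values do not measure
progress toward this goal. Dong, Yao and Zhang~\cite{DYZ} found a penalty
function that does, under a local regularity condition. This paper simplifies
the proof of their complexity theorem.

\subsection{Literature review}

Earlier guarantees typically assume a Polyak--\L{}ojasiewicz or
Kurdyka--\L{}ojasiewicz inequality for one
player~\cite{Nouiehed,Yang,Zheng}, or a Minty-type
condition~\cite{Diakonikolas,Pethick}. The hypotheses of~\cite{DYZ} are of
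another kind, and they allow $F(x,\cdot)$ to have saddle points and local
minima.

The proof in~\cite{DYZ}, which is the only one we know, has four stages. First,
Danskin's theorem and a Lipschitz estimate for the proximal map show that the
penalty has a Lipschitz gradient. Second, approximate stationarity is
transferred from the penalty to $F$. Third, gradient descent is analyzed with
exact proximal points and then with approximate ones. Fourth, an inner solver
supplies the approximations, at the cost of a logarithmic factor.

Related merit functions appear elsewhere. For $F$ strongly concave in $y$, Ma,
Xiao and Zhang~\cite{MXZ} prove a stationarity transfer for
$F+\frac\beta2\norm{\nabla_yF}^2$, whose gradient involves second derivatives
of $F$. Moreau-envelope gaps are used in bilevel optimization by Gao et
al.~\cite{Gao} and by Liu et al.~\cite{Liu}. The latter avoid an inner loop by
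tracking the proximal point approximately.

The tools we use are known. The proximal map of a smooth function has an
explicit inverse~\cite[Proposition~2.3]{TP}, and this change of variables links
the Douglas--Rachford and forward--backward envelopes~\cite{PSB,TP}. Holding
the displacement fixed in a sup-convolution is a standard device in
regularization arguments; compare~\cite{LL}. Gradient descent with relative or
absolute errors is classical~\cite[Section~4.2]{Polyak}; see
also~\cite{BT,Vasin}. We prove the forms of these facts that we need.

The explicit inverse suggests the following question:
\begin{center}
\emph{Can the complexity theorem of~\cite{DYZ} be proved without approximating
the proximal map or studying its regularity?}
\end{center}
We show that it can.

\subsection{Our contributions}

\paragraph{Summary of contributions.}
Theorem~\ref{thm:single} gives the complexity result of~\cite{DYZ} without its
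logarithmic factor. We also recover the transfer theorem and the guarantees for
the original methods, namely Theorems~3.1, 3.4 and~3.5 and Corollaries~3.2
and~3.6 of~\cite{DYZ}. No result of that paper is assumed.

\paragraph{The formulation.}
Let $L$ be the smoothness constant of $F$, and fix $p>L$. The penalty
of~\cite{DYZ} is $P_\rho:=F+\rho\G$, where
\begin{equation}
  \G(x,y):=\max_{v\in\R^m}\Bigl\{F(x,v)-\frac p2\norm{v-y}^2\Bigr\}-F(x,y).
  \label{eq:gap}
\end{equation}
We call the maximizer $w=w(x,y)$ the proximal point and $y$ its center.

\paragraph{The change of variables.}
Computing $w$ from $y$ is an optimization problem, but computing $y$ from $w$
takes one gradient evaluation:
\[
  y=w-\tfrac1p\nabla_yF(x,w).
\]
We therefore store $(x,w)$ and apply to it the gradient step intended for
$(x,y)$. The map $(x,w)\mapsto(x,y)$ differs from the identity by an
$(L/p)$-Lipschitz map. Hence $(x,y)$ takes the intended step up to a relative
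error $L/p<1$, and such a step still decreases $P_\rho$.

\paragraph{What becomes simpler.}
The inner solver, its tolerance and its convergence analysis disappear. One
quadratic inequality gives every property of $P_\rho$ that we need, without
Danskin's theorem or Lipschitz estimates for $w$ and $\nabla P_\rho$. One
descent argument covers the new method and both original methods. The idea of
the transfer estimate is unchanged: it is due to~\cite{DYZ}, and we include a
condensed proof.

\section{Setup and the gap penalty}

All norms are Euclidean. Assumptions~\ref{ass:smooth}--\ref{ass:inverse} are
those of~\cite{DYZ}.

\begin{assumption}[Smoothness]\label{ass:smooth}
$F$ is of class $C^1$, and for some $L>0$ and all pairs of points,
\[
  \norm{\nabla F(x_1,y_1)-\nabla F(x_2,y_2)}
  \le L\bigl(\norm{x_1-x_2}+\norm{y_1-y_2}\bigr).
\]
\end{assumption}

Let $\ell\in[L,\sqrt2L]$ be a Lipschitz constant of $\nabla F$ on $\R^{d+m}$;
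the value $\sqrt2L$ is always admissible. For $\rho\ge1$, put
\[
  \Lambda_\rho:=(2\rho-1)\ell+\frac{\rho L^2}{p-L}.
\]

\begin{lemma}\label{lem:gap}
Let Assumption~\ref{ass:smooth} hold, and let $\rho\ge1$ and $z=(x,y)$.
\begin{enumerate}[label=(\roman*)]
\item Problem~\eqref{eq:gap} has exactly one maximizer $w=w(z)$. It is the
only solution of $\nabla_yF(x,w)=p(w-y)$.
\item $\frac{p-L}{2}\norm{w-y}^2\le\G(z)\le
\frac{1}{2(p-L)}\norm{\nabla_yF(z)}^2$.
\item $P_\rho$ is differentiable, and for all $h\in\R^{d+m}$,
\begin{align}
  \nabla P_\rho(z)&=\rho\nabla F(x,w)-(\rho-1)\nabla F(z),
  \label{eq:grad}\\
  P_\rho(z+h)&\le P_\rho(z)+\langle\nabla P_\rho(z),h\rangle
  +\tfrac{\Lambda_\rho}{2}\norm h^2.
  \label{eq:upper}
\end{align}
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:gap}, moves $z$ while keeping the displacement
$w-y$ fixed. This loses only $O(\norm h^2)$ in~\eqref{eq:gap}, so the new
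maximizer never has to be located.

\begin{remark}[Comparison of constants]\label{rem:constants}
The step size in~\cite{DYZ} is $1/L_\rho$, where
\[
  L_\rho:=L+\rho L\bigl(1+\sqrt{1+\kappa_w^2}\bigr),
  \qquad \kappa_w:=\frac{\sqrt{L^2+p^2}}{p-L}.
\]
The derivation of $L_\rho$ there takes $\ell=L$. In that case
$\Lambda_\rho=(\rho-1)L+\rho Lp/(p-L)\le L_\rho$, so our results include
this step size and give the same constants. For $\ell>L$, the same step size
works with different absolute constants (Appendix~\ref{app:constants}).
\end{remark}

Fix $x^0$ with $\overline F:=\sup_yF(x^0,y)<\infty$ and a number
$C_0\ge\overline F+1$. Write $\Lev_\rho:=\{z:P_\rho(z)\le C_0\}$.

\begin{assumption}[Compactness]\label{ass:compact}
For some $\rho_c\ge1$, one compact set $\K$ contains $\Lev_\rho$ for every
$\rho\ge\rho_c$.
\end{assumption}

\begin{assumption}[Local inverse-Lipschitz regularity]\label{ass:inverse}
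For some $\eta_s,\delta_s,\kappa_s>0$, the inequality
\[
  \norm{w-y}\le\kappa_s\norm{\nabla_yF(x,w)-\nabla_yF(x,y)},
  \qquad w=w(x,y),
\]
holds at each $(x,y)\in\K$ for which $\norm{w-y}\le\delta_s$ and both
$\nabla_yF(x,y)$ and $\nabla_yF(x,w)$ have norm at most $\eta_s$.
\end{assumption}

Sufficient conditions for Assumption~\ref{ass:inverse} are given
in~\cite[Propositions~2.3 and~2.4]{DYZ}. They play no part in the complexity
proof.

\section{Stationarity transfer and gradient complexity}

\subsection{Stationarity transfer}

Set
\[
  B:=C_0-\min_\K F,\qquad
  \Delta_c:=C_0-\min_\K P_{\rho_c},\qquad
  D:=\sqrt{\frac{2B}{p-L}}.
\]
Here $B\ge\Delta_c\ge0$, because $\G\ge0$ and $\Lev_{\rho_c}$ is nonempty by
Proposition~\ref{prop:init} below. We use the same penalty threshold
as~\cite{DYZ}:
\[
  \bar\rho:=\max\Bigl\{\rho_c,\ \frac{(p+L)^2D^2}{\eta_s^2},\
  \frac{D^2}{\delta_s^2},\ 2(1+p\kappa_s)\Bigr\}.
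\]

\begin{theorem}\label{thm:transfer}
Let Assumptions~\ref{ass:smooth}--\ref{ass:inverse} hold, let
$\rho\ge\bar\rho$, and put $\gamma:=\rho-1-p\kappa_s>0$. Let
$z=(x,y)\in\Lev_\rho$ satisfy $\norm{\nabla P_\rho(z)}\le\varepsilon$. With
$w=w(z)$ and $\Delta_y:=\nabla_yF(x,w)-\nabla_yF(z)$,
\begin{align*}
  \norm{\Delta_y}&\le\frac\varepsilon\gamma, &
  \norm{w-y}&\le\min\Bigl\{\delta_s,\frac{\kappa_s\varepsilon}\gamma\Bigr\},\\
  \norm{\nabla_yF(z)}&\le\frac{(1+p\kappa_s)\varepsilon}\gamma, &
  \norm{\nabla_xF(z)}&\le\Bigl(1+\frac{\rho L\kappa_s}\gamma\Bigr)\varepsilon .
\end{align*}
Thus, throughout $\Lev_\rho$,
\begin{equation}
  r(z)\le C_\rho\norm{\nabla P_\rho(z)},\qquad
  C_\rho:=1+\frac{\rho L\kappa_s+1+p\kappa_s}{\gamma},
  \label{eq:transfer}
\end{equation}
and $\nabla F$ vanishes at each critical point of $P_\rho$ in $\Lev_\rho$.
\end{theorem}

See Appendix~\ref{app:transfer} for the proof.

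\subsection{Single-loop descent on the penalty objective}

As in~\cite{DYZ}, a starting point comes from gradient ascent in $y$, at a cost
independent of $\epsilon$.

\begin{proposition}\label{prop:init}
Let Assumption~\ref{ass:smooth} hold and let $\rho\ge1$. Gradient ascent on
$F(x^0,\cdot)$ with step $1/L$, started at any $u^0$, reaches a point $u$ with
$\norm{\nabla_yF(x^0,u)}^2\le2(p-L)/\rho$ in at most
$T:=\rho L\bigl(\overline F-F(x^0,u^0)\bigr)/(p-L)$ steps. Then
$(x^0,y^0)\in\Lev_\rho$, both for $y^0=u$ and for
$y^0=u-\frac1p\nabla_yF(x^0,u)$.
\end{proposition}

\begin{proof}
Until the tolerance is met, each step raises $F$ by at least
$\norm{\nabla_yF}^2/(2L)>(p-L)/(\rho L)$. This gives the bound $T$. Since
$F(x^0,y^0)\le C_0-1$, it remains to show that $\G(x^0,y^0)\le1/\rho$. For
$y^0=u$, use Lemma~\ref{lem:gap}(ii). For $y^0=u-s$ with
$s=\frac1p\nabla_yF(x^0,u)$, Lemma~\ref{lem:gap}(i) gives $w(x^0,y^0)=u$.
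Expanding $F(x^0,\cdot)$ at $u$, we get
\[
  \G(x^0,y^0)=F(x^0,u)-F(x^0,u-s)-\frac p2\norm s^2
  \le\frac{p+L}2\norm s^2\le\frac{p^2-L^2}{p^2\rho}\le\frac1\rho.
  \qedhere
\]
\end{proof}

For the rest of this section, let
Assumptions~\ref{ass:smooth}--\ref{ass:inverse} hold, and fix
$\rho\ge\bar\rho$ and $\Lambda\ge\Lambda_\rho$. The next lemma is our only
descent argument.

\begin{lemma}\label{lem:descent}
Let $z^0\in\Lev_\rho$ and $z^{k+1}=z^k-\frac1\Lambda(g^k+e^k)$, where
$g^k=\nabla P_\rho(z^k)$. Then
\begin{equation}
  P_\rho(z^{k+1})\le P_\rho(z^k)-\frac{\norm{g^k}^2-\norm{e^k}^2}{2\Lambda}.
  \label{eq:descent}
\end{equation}
Suppose also that $\norm{e^k}^2\le\theta^2\norm{g^k}^2+\tau^2$ whenever
$z^k\in\Lev_\rho$, where $0\le\theta<1$ and $\tau\ge0$. Then for each integer
$N\ge1$ there is $k<N$ such that $z^0,\dots,z^k\in\Lev_\rho$ and
\begin{equation}
  (1-\theta^2)\norm{g^k}^2\le\frac{2\Lambda\Delta_c}N+\tau^2 .
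  \label{eq:rate}
\end{equation}
\end{lemma}

Take $w^0=u$ from Proposition~\ref{prop:init}. For $k=0,1,\dots$, set
\begin{equation}
\begin{aligned}
  y^k&=w^k-\tfrac1p\nabla_yF(x^k,w^k),\\
  g^k&=\rho\nabla F(x^k,w^k)-(\rho-1)\nabla F(x^k,y^k),\\
  (x^{k+1},w^{k+1})&=(x^k,w^k)-\tfrac1\Lambda g^k .
\end{aligned}
\label{eq:single}
\end{equation}
Each iteration evaluates $\nabla F$ twice. The second evaluation also gives
$r(x^k,y^k)$, so the stopping test is free.

\begin{theorem}\label{thm:single}
The points $z^k=(x^k,y^k)$ of~\eqref{eq:single} stay in $\Lev_\rho$. If
$\epsilon>0$ and $N$ is a positive integer with
\[
  N\ge\frac{2\Lambda\Delta_cC_\rho^2}{(1-L^2/p^2)\,\epsilon^2},
\]
then $r(z^k)\le\epsilon$ for some $k<N$. Including initialization, this takes
at most $T+1+2N$ evaluations of $\nabla F$. Hence $O(\epsilon^{-2})$
evaluations suffice to find an $\epsilon$-game-stationary point.
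\end{theorem}

Appendix~\ref{app:complexity} proves the lemma and obtains the theorem as the
case $\theta=L/p$, $\tau=0$.

\subsection{Descent with inexact proximal points}

We now turn to the method of~\cite{DYZ}. It starts at $z^0\in\Lev_\rho$ and
uses approximations $\widetilde w^k$ of $w(z^k)$:
\begin{equation}
  z^{k+1}=z^k-\tfrac1\Lambda
  \bigl[\rho\nabla F(x^k,\widetilde w^k)-(\rho-1)\nabla F(z^k)\bigr].
  \label{eq:double}
\end{equation}

\begin{theorem}\label{thm:double}
Let $\delta\ge0$. Each step of~\eqref{eq:double} with
$\norm{\widetilde w^k-w(z^k)}\le\delta$ satisfies
\[
  P_\rho(z^{k+1})\le P_\rho(z^k)
  -\frac{\norm{\nabla P_\rho(z^k)}^2-\rho^2L^2\delta^2}{2\Lambda}.
\]
If this accuracy holds whenever $z^k\in\Lev_\rho$, then for each integer
$N\ge1$ there is $k<N$ such that $z^0,\dots,z^k\in\Lev_\rho\subseteq\K$ and
\begin{equation}
  \frac{r(z^k)^2}{C_\rho^2}\le\norm{\nabla P_\rho(z^k)}^2
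  \le\frac{2\Lambda\Delta_c}N+\rho^2L^2\delta^2 .
  \label{eq:double-rate}
\end{equation}
In particular, $r(z^k)\le\epsilon+C_\rho\rho L\delta$ if
$N\ge2\Lambda\Delta_cC_\rho^2/\epsilon^2$. For $\delta=0$, all iterates lie in
$\Lev_\rho$.
\end{theorem}

\begin{proof}
By~\eqref{eq:grad}, the gradient error is
$e^k=\rho[\nabla F(x^k,\widetilde w^k)-\nabla F(x^k,w(z^k))]$, whose norm is at
most $\rho L\norm{\widetilde w^k-w(z^k)}$. Apply Lemma~\ref{lem:descent} with
$\theta=0$ and $\tau=\rho L\delta$, and then~\eqref{eq:transfer}.
\end{proof}

With $\ell=L$ and $\Lambda=L_\rho$, this gives Theorem~3.5 of~\cite{DYZ}, and
$\delta=0$ gives Theorem~3.4 there.

\begin{corollary}[Total cost of the original method]\label{cor:total}
If each $\widetilde w^k$ is computed by gradient ascent on~\eqref{eq:gap} with
step $1/p$, started at $y^k$, then~\eqref{eq:double} finds an
$\epsilon$-game-stationary point with $O(\epsilon^{-2}\log(1/\epsilon))$
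gradient evaluations.
\end{corollary}

\begin{proof}
The ascent map $v\mapsto y^k+\frac1p\nabla_yF(x^k,v)$ is an
$(L/p)$-contraction that fixes $w(z^k)$. For $z^k\in\Lev_\rho$,
Theorem~\ref{thm:transfer} gives $\norm{w(z^k)-y^k}\le\delta_s$, so $J$ ascent
steps achieve accuracy $(L/p)^J\delta_s$. In~\eqref{eq:double-rate}, take
$\delta=\epsilon/(\sqrt2C_\rho\rho L)$ and
$N=1+\lfloor4\Lambda\Delta_cC_\rho^2/\epsilon^2\rfloor$.
\end{proof}

\appendix

\section{Proofs}

We use two consequences of Assumption~\ref{ass:smooth}:
\begin{align}
  |F(z+h)-F(z)-\langle\nabla F(z),h\rangle|&\le\tfrac\ell2\norm h^2,
  \label{eq:taylor}\\
  \norm{\nabla_yF(z+h)-\nabla_yF(z)}&\le L\norm h .
  \label{eq:mixed}
\end{align}
The first is the usual Taylor bound, and it holds with $L$ in place of $\ell$
when $h$ changes only $y$. The second is immediate if $\ell=L$. In general, for
a unit vector $v$ and $t>0$, the function $(F(x,y+tv)-F(x,y))/t$ has gradient
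of norm at most $L$. It is therefore $L$-Lipschitz in $(x,y)$, and so is its
limit $\langle\nabla_yF,v\rangle$ as $t\to0$.

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Put $q_z(s):=F(x,y+s)-F(z)-\frac p2\norm s^2$. Then $\G(z)=\max_sq_z(s)$ and
$\nabla q_z(s)=\nabla_yF(x,y+s)-ps$. The Taylor bound in $y$ gives
\begin{equation}
  q_z(s+t)\le q_z(s)+\langle\nabla q_z(s),t\rangle-\frac{p-L}2\norm t^2
  \qquad\text{for all }s,t\in\R^m.
  \label{eq:quadratic}
\end{equation}
So $q_z$ tends to $-\infty$ at infinity and attains its maximum, and any
critical point is the unique maximizer. This proves~(i). Maximizing both sides
over $t$ gives
\begin{equation}
  0\le\G(z)-q_z(s)\le\frac{\norm{\nabla q_z(s)}^2}{2(p-L)}.
  \label{eq:sandwich}
\end{equation}
Since $q_z(0)=0$, part~(ii) is~\eqref{eq:quadratic} with $s=-t=w-y$ together
with~\eqref{eq:sandwich} with $s=0$.

For~(iii), fix $s=w-y$ and write $\hat z=(x,w)$. By~(i) and~\eqref{eq:mixed},
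the vector $\nabla q_{z+h}(s)=\nabla_yF(\hat z+h)-\nabla_yF(\hat z)$ has norm
at most $L\norm h$. Hence~\eqref{eq:sandwich} at $z+h$ gives
\[
  0\le R:=\G(z+h)-q_{z+h}(s)\le\frac{L^2\norm h^2}{2(p-L)}.
\]
As $\G(z)=q_z(s)$, the terms $\frac p2\norm s^2$ cancel in the difference
\[
  P_\rho(z+h)-P_\rho(z)
  =\rho\bigl[F(\hat z+h)-F(\hat z)\bigr]
  -(\rho-1)\bigl[F(z+h)-F(z)\bigr]+\rho R .
\]
By~\eqref{eq:taylor}, the right side differs from
$\langle\rho\nabla F(\hat z)-(\rho-1)\nabla F(z),h\rangle$ by at most
$\frac12\Lambda_\rho\norm h^2$ in absolute value. This proves
differentiability, \eqref{eq:grad} and~\eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\begin{proof}
Put $s=w-y$, so that $\norm{\Delta_y}\le L\norm s$. Lemma~\ref{lem:gap} gives
\begin{equation}
  \nabla_yF(x,w)=ps,\qquad
  \nabla_yF(z)=ps-\Delta_y,\qquad
  \nabla_yP_\rho(z)=ps+(\rho-1)\Delta_y .
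  \label{eq:three}
\end{equation}
Since $z\in\Lev_\rho\subseteq\K$, we have $\rho\G(z)\le B$. By
Lemma~\ref{lem:gap}(ii),
$\norm s\le D/\sqrt\rho\le\min\{\delta_s,\eta_s/(p+L)\}$. The first two vectors
in~\eqref{eq:three} thus have norm at most $\eta_s$, and
Assumption~\ref{ass:inverse} yields $\norm s\le\kappa_s\norm{\Delta_y}$. The
last two identities in~\eqref{eq:three} now give
\[
  \norm{\nabla_yF(z)}\le(1+p\kappa_s)\norm{\Delta_y},\qquad
  \gamma\norm{\Delta_y}\le\norm{\nabla_yP_\rho(z)}\le\varepsilon .
\]
Finally, $\norm{\nabla_xF(z)}\le\varepsilon+\rho L\norm s$ by~\eqref{eq:grad}.
Substituting $\norm{\Delta_y}\le\varepsilon/\gamma$ gives all the stated
bounds.
\end{proof}

\subsection{Proofs of the complexity results}\label{app:complexity}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
For $h=-(g^k+e^k)/\Lambda$ we have
$\langle g^k,h\rangle+\frac\Lambda2\norm h^2
=(\norm{e^k}^2-\norm{g^k}^2)/(2\Lambda)$, so~\eqref{eq:upper}
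gives~\eqref{eq:descent}.

If $z^k\in\Lev_\rho$ violates~\eqref{eq:rate}, then~\eqref{eq:descent} gives
$P_\rho(z^{k+1})<P_\rho(z^k)-\Delta_c/N$. The iterates therefore remain in
$\Lev_\rho$ up to and including the first one that satisfies~\eqref{eq:rate}.
If none with $k<N$ did, we would have $z^N\in\Lev_\rho\subseteq\K$ and
$P_{\rho_c}(z^N)\le P_\rho(z^N)<C_0-\Delta_c=\min_\K P_{\rho_c}$, which is
impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By Lemma~\ref{lem:gap}(i), the first line of~\eqref{eq:single} says that
$w^k=w(z^k)$. Hence $g^k=\nabla P_\rho(z^k)$. Subtracting that line at $k$
from the same line at $k+1$ shows that
\[
  z^{k+1}=z^k-\frac{g^k+e^k}\Lambda,\qquad
  e^k:=\frac\Lambda p
  \bigl(0,\ \nabla_yF(x^{k+1},w^{k+1})-\nabla_yF(x^k,w^k)\bigr).
\]
The two arguments of $\nabla_yF$ differ by $g^k/\Lambda$, so
$\norm{e^k}\le(L/p)\norm{g^k}$ by~\eqref{eq:mixed}.
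Proposition~\ref{prop:init} gives $z^0\in\Lev_\rho$, and~\eqref{eq:descent}
keeps every iterate there. Now apply~\eqref{eq:rate} with $\theta=L/p$ and
$\tau=0$, followed by~\eqref{eq:transfer}.
\end{proof}

\section{The original step size when $\ell>L$}\label{app:constants}

The proofs above do not depend on this appendix. It completes the comparison in
Remark~\ref{rem:constants}.

Assumption~\ref{ass:smooth} alone does not make $L_\rho$ a Lipschitz constant
of $\nabla P_\rho$. Take $d=m=1$, $p=\rho=10$ and
$F(x,y)=\sigma|\sigma|/(2\sqrt2)+y$, where $\sigma=x+y$. The assumption holds
with $L=1$, and $L_\rho<26$. On the strip $-1/p<\sigma<0$,
Lemma~\ref{lem:gap} gives
\[
  x+w=\frac{p\sigma+1}{p-1/\sqrt2}>0,\qquad
  \nabla P_\rho=\frac{\rho(x+w)+(\rho-1)\sigma}{\sqrt2}\,(1,1)+(0,1).
\]
The Hessian there has norm at least $\sqrt2(2\rho-1)>26$. For this reason we
read the constant $L_\rho$ of~\cite{DYZ} as referring to $\ell=L$.

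The step $1/L_\rho$ nevertheless works for every $\ell\in[L,\sqrt2L]$. Indeed,
$\Lambda_\rho\le\sqrt2L_\rho\le\frac{17}{12}L_\rho$. For
$g=\nabla P_\rho(z)$ and $h=-(g+e)/L_\rho$, inequality~\eqref{eq:upper} gives
\[
  2L_\rho\bigl[P_\rho(z+h)-P_\rho(z)\bigr]
  \le\norm e^2-\norm g^2+\tfrac5{12}\norm{g+e}^2
  \le-\tfrac16\bigl(\norm g^2-11\norm e^2\bigr).
\]
This is~\eqref{eq:descent} with $6L_\rho$ in place of $\Lambda$ and
$11\norm e^2$ in place of $\norm e^2$. The rest of the proof of
Theorem~\ref{thm:double} uses the step size only through~\eqref{eq:descent}.
Its conclusions therefore hold for the step $1/L_\rho$, with $6L_\rho$ and
$\sqrt{11}\,\delta$ in place of $\Lambda$ and $\delta$ in the bounds. The
complexity order in Corollary~\ref{cor:total} is unchanged.

\end{document}
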